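# Sharp thresholds for switching and for the unstable phase in the associative memory model with synaptic depression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much synaptic depression a Hebbian associative memory can bear before it stops settling down. We treat the sublattice mean-field equations at positive temperature. The finitely many patterns may have arbitrary correlations, provided their distribution is invariant under a global change of sign. For release fraction $U$ and recovery time $\tau$, the answer depends on $\Gamma=U\tau(\tau-1)$. When $\tau\ge3$ and $U\le1-1/\tau$, we prove that there are three regimes. If $\Gamma\le1$, every trajectory converges to a steady state, whatever the patterns and the temperature. If $1<\Gamma\le2$, there is no unstable phase, but suitable pattern sets are toured on a stable periodic orbit at low temperature. If $\Gamma>2$, every pattern set has a temperature interval in which all steady states are unstable.

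## 1 Introduction

Associative memory rests on a convergence theorem: with static Hebbian weights, an energy function drives the network to a steady state [1–3]. Synaptic depression [4, 5] multiplies each weight by a presynaptic factor. This destroys the symmetry on which the energy depends, and the network may then switch among its memories indefinitely [6].

Otsubo, Nagata, Oizumi and Okada [7] studied this effect for three correlated patterns. They found numerically an *unstable phase*, in which no steady state is stable, and inside it an orbit that tours the stored patterns. They also noticed that the phase disappears when the recovery time $\tau$ is shortened at fixed $\gamma=\tau U$, although the steady states depend only on $\gamma$. This raises a question. When the unstable phase disappears, does the switching disappear with it?

Related work treats bifurcations and oscillations of this model [8, 9], travelling waves in ring networks [10–12], and chains of transitions between overlapping patterns [13]. A rigorous local stability criterion is known for spiking networks with depression [14]. These results are local, or they exhibit particular motions. Energy functions exist for plasticity that keeps the weights symmetric [15]. For presynaptic depression, we know of no global convergence theorem that allows many attractors and arbitrary gain.

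Here we prove such a theorem, with the optimal constant, for the mean-field equations of [7] with any sign-symmetric pattern set. Put $\Gamma=U\tau(\tau-1)$. For $\tau\ge3$ and $U\le1-1/\tau$, convergence holds for all these pattern sets and all positive temperatures exactly when $\Gamma\le1$. The unstable phase, on the other hand, exists exactly when $\Gamma>2$, whatever the number and correlation of the patterns. Thus switching can outlast the unstable phase, by a factor of two in $\Gamma$ and no more.

The convergence proof borrows the multiplier method of Zames and Falb [16, 17] from control theory and ends with a standard Łojasiewicz argument [18]. The new ingredient is an inequality for a pair of depressing synapses driven by opposite fields.

Section 2 defines the model, and §3 develops the local and global estimates. The three theorems are in §4, and §5 lists what remains open. The appendix proves the inequality for a pair of synapses.

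## 2 Model

The network of [7] has $N$ neurons $s_i\in\{0,1\}$ and $p$ patterns $\xi^\mu\in\{\pm1\}^N$, with weights $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$. All neurons are updated independently at each step:

$$
\mathrm{Prob}[s_i(t+1)=1]=g\Big(\sum_{j\ne i}J_{ij}\big(2s_j(t)x_j(t)-1\big)\Big),\qquad g(h)=\frac{1+\tanh\beta h}{2},
$$

$$
x_i(t+1)=x_i(t)+\frac{1-x_i(t)}{\tau}-Us_i(t)x_i(t).
$$

Throughout, $T=1/\beta>0$, $\tau\ge1$ and $0<U\le1$. We write

$$
a=1-\frac1\tau,\quad d_m=a-Um,\quad d=a-U,\quad \gamma=\tau U,\quad x_*=\frac1{1+\gamma},\quad \Gamma=\gamma(\tau-1).
$$

The sublattice $\eta\in\{\pm1\}^p$ consists of the neurons with $(\xi_i^1,\dots,\xi_i^p)=\eta$. Let $p_\eta$ be its relative size as $N\to\infty$, and discard the sublattices with $p_\eta=0$. The firing rates $m_\eta\in[0,1]$ and depression variables $X_\eta\in[0,1]$ obey [7, 12]

$$
\begin{aligned}
m_\eta(t+1)&=g(\eta\cdot u(t)),\qquad u(t)=\sum_\eta p_\eta\,\eta\,\big(2m_\eta(t)X_\eta(t)-1\big),\\
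X_\eta(t+1)&=\big(a-Um_\eta(t)\big)X_\eta(t)+1-a .
\end{aligned}\tag{1}
$$

These equations are our object of study. By a *pattern set* we mean any probability vector $(p_\eta)$, for any $p$, with

$$
p_{-\eta}=p_\eta .
$$

This includes independent unbiased patterns. It also includes the parent–child patterns of [7], for every $p$ and every correlation coefficient $b$. The symmetry gives

$$
u=\sum_\eta p_\eta\,\eta\,(m_\eta X_\eta-m_{-\eta}X_{-\eta}),\qquad m_{-\eta}(t)=1-m_\eta(t)\quad(t\ge1).\tag{2}
$$

## 3 Analysis

### 3.1 Steady states and free energy

In a steady state $X_\eta=1/(1+\gamma m_\eta)$. Define

$$
\psi(h)=\frac{g(h)}{1+\gamma g(h)}-\frac{g(-h)}{1+\gamma g(-h)},\qquad f(u)=\sum_\eta p_\eta\,\eta\,\psi(\eta\cdot u).
$$

By eq. (2), steady states correspond to solutions of $u=f(u)$. A primitive of $\psi$ is

$$
\Psi(h)=\frac{T}{2(1+\gamma)}\ln\big[\gamma^2+4(1+\gamma)\cosh^2\beta h\big].
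$$

Hence the steady states are the critical points of

$$
F(u)=\tfrac12|u|^2-\sum_\eta p_\eta\Psi(\eta\cdot u),\qquad \nabla F=u-f(u).
$$

The function $F$ is real analytic and tends to $+\infty$ with $|u|$. For $\gamma=0$ it is, up to a constant, the free energy of Amit, Gutfreund and Sompolinsky [19]. The issue is how far it governs the dynamics when $\gamma>0$.

### 3.2 Linear response of a pair of sublattices

Linearize eq. (1) at a steady state and look for an eigenvalue $\lambda$ with $|\lambda|\ge1$. Since $0<m_\eta<1$, we have $|d_{m_\eta}|<1$. The eigenvalue equations are

$$
\lambda\,\delta m_\eta=2\beta m_\eta(1-m_\eta)\,\eta\cdot\delta u,\qquad \delta X_\eta=-\frac{UX_\eta}{\lambda-d_{m_\eta}}\,\delta m_\eta .
$$

Substitute these in $\delta u$ and pair $\eta$ with $-\eta$. Then $\lambda$ is an eigenvalue exactly when $1$ is an eigenvalue of

$$
K(\lambda)=\sum_\eta 2\beta p_\eta m_\eta(1-m_\eta)\,\Phi_{m_\eta}(\lambda)\,\eta\eta^{\mathsf T},\tag{3}
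$$

where

$$
\Phi_m=\phi_m+\phi_{1-m},\qquad \phi_m(\lambda)=\frac{\lambda-a}{(1+\gamma m)\,\lambda\,(\lambda-d_m)} .
$$

Since $\phi_m(1)=(1+\gamma m)^{-2}$, we have $\nabla^2F=I-K(1)$.

**Lemma 1.** *Let $\Gamma\le2$ and $0<m<1$. Then $\operatorname{Im}\Phi_m(\lambda)<0$ whenever $|\lambda|\ge1$ and $\operatorname{Im}\lambda>0$. Moreover, $\Phi_m$ is negative on $(-\infty,-1]$ and decreases strictly to $0$ on $[1,\infty)$.*

*Proof.* We may take $m\ge1/2$. For $\lambda=e^{i\omega}$ with $0<\omega<\pi$,

$$
\operatorname{Im}\phi_m=\frac{n_m\sin\omega}{(1+\gamma m)|\lambda-d_m|^2},\qquad n_m=2a\cos\omega-1-ad_m=aUm-|\lambda-a|^2 .
$$

The hypothesis reads $aU\le2(1-a)^2$, so $n_m+n_{1-m}<0$. Also $n_{1-m}\le n_m$. Thus $\operatorname{Im}\Phi_m<0$ if $n_m\le0$.

If $n_m>0$, then $a>0$ and $2\cos\omega>d_m+1/a>d_m+d_{1-m}$. Hence

$$
|\lambda-d_m|^2-|\lambda-d_{1-m}|^2=(d_{1-m}-d_m)(2\cos\omega-d_m-d_{1-m})\ge0 .
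$$

The positive term therefore has the larger denominator, and again $\operatorname{Im}\Phi_m<0$.

The function $\Phi_m$ is holomorphic on $|\lambda|\ge1$, real on the real axis and zero at infinity. The maximum principle now gives the first claim. Letting $\operatorname{Im}\lambda\downarrow0$ gives $\Phi_m'\le0$ on $(1,\infty)$, and the decrease is strict because $\Phi_m$ is rational and not constant. The sign on $(-\infty,-1]$ is clear from the formula. ∎

### 3.3 Nonlinear response of a pair of sublattices

For the rest of §3 we assume

$$
\Gamma\le1,\qquad \gamma\le\tfrac12,\qquad U\le a.\tag{4}
$$

If $\tau\ge3$, the last two conditions follow from the first. Write $\Delta y(t)=y(t+1)-y(t)$, and put

$$
\rho=\frac{1+\gamma}{2+\gamma},\qquad c=d+\rho U=1-\frac{2\rho}{\tau}\in(0,1).
$$

Our multiplier is the filter

$$
(\mathcal Ly)(t)=y(t)+\rho U\sum_{j\ge1}c^{\,j-1}y(t-j).
$$

It multiplies constants by $\kappa=1+\rho U/(1-c)$. It is chosen to cancel exactly the overshoot in the output when a saturated pair of sublattices reverses its state.

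**Lemma 2.** *Let $e(t)$, $t\in\mathbb Z$, be a real sequence that is constant for $t\le t_0$ and for $t\ge t_1$. Put $m=g(e)$ and $\tilde m=1-m$. Let $x,\tilde x$ be the depression variables driven by $m,\tilde m$ as in eq. (1), equal to their steady values for $t\le t_0$. Put $y=mx-\tilde m\tilde x$ and $V(h)=h\psi(h)-\Psi(h)$. Under (4),*

$$
\sum_te(t+1)\,\Delta\mathcal Ly(t)\ \ge\ \kappa\big[V(e(t_1))-V(e(t_0))\big]+\frac T{60}\sum_t|\Delta m(t)|^2 .
$$

The proof is in the appendix. The feedback loop supplies an inequality in the opposite direction, and this is where the threshold appears.

**Lemma 3.** *Let $u(t)\in\mathbb R^p$ be constant in the far past and converge exponentially as $t\to\infty$. Then*

$$
\sum_tu(t)\cdot\Delta\mathcal Lu(t)\ \le\ \frac\kappa2\Big[|u|^2\Big]_{-\infty}^{\infty}-\frac{1-\Gamma}{4\rho}\sum_t|\Delta u(t)|^2 .
$$

*Proof.* Write $\mathcal Lu=u+\rho Ur$, so that $u=\Delta r+(1-c)r$. Telescoping gives

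$$
\sum u\cdot\Delta u=\tfrac12\big[|u|^2\big]-\tfrac12\sum|\Delta u|^2,\qquad
\sum u\cdot\Delta r=\frac{\big[|u|^2\big]}{2(1-c)}+\frac{1+c}2\sum|\Delta r|^2 .
$$

By Young's convolution inequality, $\sum|\Delta r|^2\le(1-c)^{-2}\sum|\Delta u|^2$. Finally,

$$
1-\frac{\rho U(1+c)}{(1-c)^2}=1-\frac{\gamma(\tau-\rho)}{2\rho}=\frac{1-\Gamma}{2\rho}.\qquad∎
$$

### 3.4 Descent of the free energy

Take any trajectory of eq. (1). Below, $C$ denotes constants that depend on the parameters and the pattern set, but not on the trajectory or on time. For $t\ge1$ and $1\le t_0<t_1$, put

$$
\zeta(t)=\max_\eta\Big|X_\eta(t)-\frac1{1+\gamma m_\eta(t)}\Big|,\qquad \varepsilon(t)=|u(t)-u(t-1)|+\zeta(t),
$$

$$
\mathcal D(t_0,t_1)=\sum_{t=t_0}^{t_1-1}\sum_\eta p_\eta|\Delta m_\eta(t)|^2 .
$$

Since $|u(t)-f(u(t-1))|\le C\zeta(t)$,

$$
|\nabla F(u(t-1))|\le C\varepsilon(t).\tag{5}
$$

Equation (1) also gives

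$$
\zeta(t+1)\le a\zeta(t)+\gamma\max_\eta|\Delta m_\eta(t)|,\qquad |\Delta u(t)|\le C\big(\zeta(t)+\max_\eta|\Delta m_\eta(t)|\big).
$$

Therefore

$$
\sum_{t\ge t_0}\varepsilon(t)^2\le C\big(\varepsilon(t_0)^2+\mathcal D(t_0,\infty)\big).\tag{6}
$$

**Lemma 4.** *Under (4),*

$$
\frac T{120}\,\mathcal D(t_0,t_1)\le\kappa\big[F(u(t_0-1))-F(u(t_1-1))\big]+C\big(\varepsilon(t_0)^2+\varepsilon(t_1)^2\big).
$$

*Proof.* Let $v(t)=u(t-1)$ for $t_0\le t\le t_1$, and extend $v$ by its end values. Apply Lemma 2 to each input $e=\eta\cdot v$, and call the output $y_\eta$. Put $\hat u=\sum_\eta p_\eta\eta y_\eta$ and $W=\mathcal L\hat u$. Then $\hat u(t)=f(v(t_0))$ for $t\le t_0$, and $\hat u(t)\to f(v(t_1))$ exponentially.

Average Lemma 2 with the weights $p_\eta$, and subtract Lemma 3 for $\hat u$. With $\mathcal D=\mathcal D(t_0,t_1)$, this gives

$$
\frac T{60}\mathcal D\le\kappa\big[\mathcal E(v(t_0))-\mathcal E(v(t_1))\big]+\sum_{t\ge t_0}\big(v(t+1)-\hat u(t)\big)\cdot\Delta W(t),\tag{7}
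$$

where

$$
\mathcal E(v)=\sum_\eta p_\eta V(\eta\cdot v)-\tfrac12|f(v)|^2=F(v)-\tfrac12|\nabla F(v)|^2 .
$$

We now bound the last sum in (7). Each auxiliary synapse satisfies

$$
\Delta x(t+1)=d_{m(t+1)}\Delta x(t)-Ux(t)\Delta m(t).
$$

Here $0\le d_m\le a<1$ and $|\Delta m|\le C\sqrt{\mathcal D}$, and $\Delta m$ vanishes outside $[t_0,t_1)$. Hence

$$
\sup_t|\Delta W(t)|+\sum_{t\ge t_1}|\Delta W(t)|\le C\sqrt{\mathcal D}.
$$

On $[t_0,t_1]$ the auxiliary and true synapses receive the same firing rates, so they differ by at most $a^{t-t_0}\zeta(t_0)$. Thus

$$
|v(t+1)-\hat u(t)|\le Ca^{t-t_0}\varepsilon(t_0)\qquad(t_0\le t<t_1).
$$

For $t\ge t_1$ the auxiliary synapses are within $\zeta(t_0)+\zeta(t_1)$ of their final values. With (5), this gives

$$
|v(t+1)-\hat u(t)|\le C\big(\varepsilon(t_0)+\varepsilon(t_1)\big)\qquad(t\ge t_1).
$$

The sum in (7) is therefore at most

$$
C\big(\varepsilon(t_0)+\varepsilon(t_1)\big)\sqrt{\mathcal D}\le\frac T{120}\mathcal D+C\big(\varepsilon(t_0)^2+\varepsilon(t_1)^2\big).
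$$

By (5), replacing $\mathcal E$ with $F$ costs another $C(\varepsilon(t_0)^2+\varepsilon(t_1)^2)$. ∎

## 4 Results

### 4.1 Convergence for $\Gamma\le1$

**Theorem 1.** *Suppose that $\Gamma\le1$ and $\tau\ge3$, or more generally that (4) holds. For every pattern set and every $T>0$, every trajectory of eq. (1) converges to a steady state.*

*Proof.* Both $u$ and $\varepsilon$ are bounded. Lemma 4 and eq. (6) therefore give

$$
\mathcal D(1,\infty)+\sum_{t\ge1}\varepsilon(t)^2\le C.\tag{8}
$$

So $R(t)=\sum_{s\ge t}\varepsilon(s)^2$ tends to $0$. Let $u^*$ be a limit point of $u(t)$. It is a critical point of $F$ by (5). In Lemma 4, let $t_1\to\infty$ along a sequence with $u(t_1-1)\to u^*$. With (6), we obtain

$$
R(t)\le C\,|F(u(t-1))-F(u^*)|+C\varepsilon(t)^2 .
$$

Since $F$ is real analytic, the Łojasiewicz inequality [18] provides a ball around $u^*$ and an exponent $\alpha\in[\frac12,1)$ such that $|F-F(u^*)|^\alpha\le C|\nabla F|$ in the ball. From here on $C$ may depend on $u^*$. Whenever $u(t-1)$ lies in the ball, (5) gives $R(t)^\alpha\le C\varepsilon(t)$. If $R(t)=0$, the trajectory has stopped. Otherwise, by concavity,

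$$
R(t)^{1-\alpha}-R(t+1)^{1-\alpha}\ge(1-\alpha)R(t)^{-\alpha}\varepsilon(t)^2\ge\varepsilon(t)/C .
$$

Thus the path of $u$ from $u(t-1)$ up to its first exit from the ball has length at most $CR(t)^{1-\alpha}$. If $t$ is large and $u(t-1)$ is close to $u^*$, there is no exit and the remaining path has finite length. Hence $u(t)\to u^*$. The firing rates then converge, and so do the $X_\eta$, because $\zeta(t)\to0$. ∎

The bound (8) is uniform in the initial state, which has a consequence for the stochastic network. Given the state at time $t$, the $x_i(t+1)$ are determined and the $s_i(t+1)$ are independent. So for $t\ge1$ the sublattice averages obey eq. (1) with an error per step that tends to $0$ in mean square as $N\to\infty$, uniformly in the initial state. They therefore follow a trajectory of eq. (1) over any window of fixed length.

By (8) and compactness, such a trajectory spends a bounded number of steps outside any given neighborhood of the steady states. Taking long windows, we see that the expected long-run fraction of time spent outside that neighborhood tends to $0$ as $N\to\infty$.

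### 4.2 A tour of all stored patterns for $\Gamma>1$

The constant in Theorem 1 cannot be raised. The mechanism is the travelling wave known from ring networks [10–12]. We use a discrete ring on which the onset can be computed exactly.

**Theorem 2.** *Let $\Gamma>1$ and $U\le a$. There is a pattern set with $p\ge3$ such that, for all sufficiently small $T>0$, eq. (1) has an asymptotically stable orbit of period $2p$. As $T\to0$, the states $2m-1$ on this orbit tend to*

$$
\xi^1\to\xi^2\to\dots\to\xi^p\to-\xi^1\to\dots\to-\xi^p\to\xi^1 .
$$

*At the same temperatures there is an asymptotically stable steady state near each $\pm\xi^\mu$.*

*Proof.* Take $2p$ sublattices of equal size, labelled by $k\in\mathbb Z/2p\mathbb Z$. For $\mu\in\mathbb Z$, let $\xi_k^\mu=1$ if $\mu-k\in\{0,\dots,p-1\}$ modulo $2p$, and $\xi_k^\mu=-1$ otherwise. Then $\xi^{\mu+p}=-\xi^\mu$. Store $\xi^1,\dots,\xi^p$. The sublattice vectors satisfy

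$$
\eta_{k+p}=-\eta_k,\qquad \eta_k\cdot\eta_l=p-2\operatorname{dist}(k,l),
$$

where the distance is measured around the ring.

First replace $g$ by the step function, and suppose that the state at every time $t$ is $\xi^t$. For $0\le j<p$, the sublattice $t-j$ is active and was switched on $j$ steps earlier. We call $j$ its age. Each sublattice is active for $p$ steps and silent for $p$ steps. The periodic solution for its depression variable at age $j$ is therefore

$$
x_j=x_*+Q_pd^{\,j},\qquad Q_p=(1-x_*)\frac{1-a^p}{1-(ad)^p}.
$$

The field on the active sublattice of age $l$ is $H_p(l)/p$, where

$$
H_p(l)=\sum_{j=0}^{p-1}\big(p-2|j-l|\big)x_j .
$$

The opposite sublattice receives the opposite field. So the next state is $\xi^{t+1}$ provided that

$$
H_p(p-1)<0,\qquad H_p(l)>0\quad(0\le l\le p-2).\tag{9}
$$

We have $H_p(p-1)=\sum_j(2j+2-p)x_j$. This is positive for $p=1,2$, whereas

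$$
\lim_{p\to\infty}\frac{H_p(p-1)}p=x_*-\frac{1-x_*}{1-d}=\frac{1-\Gamma}{(1+\gamma)^2}<0 .
$$

Choose the least $p$ with $H_p(p-1)<0$. Since $H_p$ is concave in $l$, it remains to check $l=0$ and $l=p-2$. The $x_j$ are positive and nonincreasing, so $H_p(0)\ge\sum_jx_j>0$.

For $l=p-2$, let $x_j'$ be the values belonging to $p-1$ patterns. Up to a factor independent of $p$, $Q_p$ equals $\sum_{j<p}a^j\big/\sum_{j<p}a^jd^j$. Hence $Q_{p-1}\le Q_p\le\frac p{p-1}Q_{p-1}$, and so $x_j'\le x_j\le\frac p{p-1}x_j'$. Minimality of $p$ gives $H_{p-1}(p-2)\ge0$, which is the middle inequality in

$$
2\sum_{j\le p-2}(p-2-j)x_j\le\frac{2p}{p-1}\sum_{j\le p-2}(p-2-j)x_j'\le p\sum_{j\le p-2}x_j'\le p\sum_{j\le p-2}x_j .
$$

Thus $H_p(p-2)\ge(p-2)x_{p-1}>0$, and (9) holds.

No field vanishes on this orbit. Its return map is therefore smooth nearby, with eigenvalues $0$ and $(ad)^p$. As $T\to0$, the map (1) converges in $C^1$ near the orbit to the step-function map. The orbit thus persists and remains asymptotically stable.

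Finally, take the state $\pm\xi^\mu$ with $X=x_*$ on active sublattices and $X=1$ on silent ones. Every active field is at least $x_*$. This is a steady state of the step-function map with eigenvalues $0$, $a$ and $d$, and it persists in the same way. ∎

### 4.3 Onset of the unstable phase at $\Gamma=2$

Let $|\lambda|_{\max}$ be the spectral radius of the linearization of eq. (1) at a steady state. We say that $T$ lies in the *unstable phase* if $|\lambda|_{\max}>1$ at every steady state. Let $\Lambda$ be the largest eigenvalue of $\sum_\eta p_\eta\eta\eta^{\mathsf T}$.

**Theorem 3.** *Fix any pattern set, $\tau\ge1$ and $0<U\le1$. The unstable phase is nonempty if and only if $\Gamma>2$. More precisely:*

*(a) If $\Gamma\le2$, then at every steady state $|\lambda|_{\max}<1$ exactly when $\nabla^2F$ is positive definite, and $|\lambda|_{\max}\le1$ exactly when it is positive semidefinite.*

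*(b) If $\Gamma>2$, the unstable phase contains the nonempty interval*

$$
\frac\Lambda L<T<\frac{a\Lambda}{1+\gamma/2},\qquad L=\min\Big\{\Big(1+\frac\gamma2\Big)^2,\ \frac43(1+\gamma)\Big\}.
$$

*Proof.* (a) Suppose that $K(\lambda)v=v$ with $|\lambda|\ge1$ and $v\ne0$. By eq. (3),

$$
|v|^2=\sum_\eta2\beta p_\eta m_\eta(1-m_\eta)\,\Phi_{m_\eta}(\lambda)\,|\eta\cdot v|^2 .
$$

Lemma 1 excludes nonreal $\lambda$, by taking imaginary parts. It excludes $\lambda\le-1$ by the sign of the right side. On $[1,\infty)$, the largest eigenvalue of the symmetric matrix $K(\lambda)$ decreases continuously and strictly to $0$. So an eigenvalue $\lambda\ge1$ exists exactly when $K(1)$ has an eigenvalue $\ge1$, and the same holds with both inequalities strict.

Since $\nabla^2F=I-K(1)$, this proves (a). A global minimizer of $F$ then has $|\lambda|_{\max}\le1$, so the unstable phase is empty.

(b) With $\sigma=\tanh\beta h$,

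$$
\psi(h)=\frac{\sigma}{(1+\gamma/2)^2-\gamma^2\sigma^2/4},\qquad \beta|h|\ge|\sigma|\Big(1+\frac{\sigma^2}3\Big).
$$

The product $\big((1+\gamma/2)^2-\gamma^2\sigma^2/4\big)(1+\sigma^2/3)$ is concave in $\sigma^2\in[0,1]$, so its minimum is the smaller end value $L$. Hence $|\psi(h)|\le\beta|h|/L$. A steady state therefore satisfies

$$
|u|^2=u\cdot f(u)\le\frac{\beta\Lambda}{L}|u|^2 .
$$

For $T>\Lambda/L$, only the paramagnetic state $u=0$ remains.

At this state, applying eq. (3) to an eigenvector for $\Lambda$ gives

$$
\lambda^2-(d_{1/2}+G)\lambda+aG=0,\qquad G=\frac{\beta\Lambda}{1+\gamma/2}.
$$

If $aG>1$, one root has $|\lambda|>1$. This gives the upper end of the interval.

The interval is nonempty when $aL>1+\gamma/2$. For $\gamma\le2$ we have $L=(1+\gamma/2)^2$, and the condition is exactly $\Gamma>2$. For $\gamma>2$ we have $L=\frac43(1+\gamma)>2+\gamma$, and $a>1/2$ because $\tau\ge\gamma$. ∎

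For the parent–child patterns of [7], $\Lambda=1+(p-1)b^2$. At the value $\gamma=0.5$ used there, the unstable phase exists exactly when $\tau>5$, for every $p$ and $b$. At the same $\gamma$, all trajectories converge when $3/2\le\tau\le3$, while some pattern set has a stable tour for each $\tau>3$.

## 5 Conclusion

For sign-symmetric pattern sets, with $\tau\ge3$ and $U\le1-1/\tau$, the free energy of the mean-field equations loses control of the dynamics in two stages.

| | $\Gamma\le1$ | $1<\Gamma\le2$ | $\Gamma>2$ |
|---|---|---|---|
| Unstable phase | for no pattern set | for no pattern set | for every pattern set |
| Sustained switching | never | stable tour for some pattern set | stable tour for some pattern set |

In the middle regime the tour coexists with stable memory states, so a stability analysis of the steady states does not detect it.

Three cases remain open. Theorem 1 covers $\tau<3$ only under the extra conditions in (4). The patterns in Theorem 2 are not of parent–child type, and we have not decided whether that particular family can switch when $1<\Gamma\le2$. Finally, Theorems 1 and 3 use the pairing of opposite sublattices, so biased or sparse patterns may have different thresholds.

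## Appendix: Proof of Lemma 2

The idea is to compare the input with every constant level. Around each level the synapse has an exact linear representation.

Because $d\ge0$, the interval $[x_*,1]$ is invariant under the synaptic update, so $x,\tilde x\in[x_*,1]$. Put $w=\mathcal Ly$ and $D(s)=|\Delta m(s)|$. The sums below converge absolutely, since $e$ changes finitely often and all kernels decay exponentially.

**Representation at one level.** Fix $\theta\in\mathbb R$, and put $q=g(\theta)$ and $\tilde q=1-q$. With $x_q=1/(1+\gamma q)$,

$$
x(t+1)-x_q=d_q\big(x(t)-x_q\big)-U\big(m(t)-q\big)x(t).
$$

Let $z$ denote the forward time shift. This identity and its analogue for $\tilde x$ give

$$
y-\psi(\theta)=\frac{z-a}{z-d_q}\big[(m-q)x\big]+\frac{z-a}{z-d_{\tilde q}}\big[(m-q)\tilde x\big].
$$

In this notation $\mathcal L=(z-d)/(z-c)$. Since $d_qd_{\tilde q}=ad+U^2q\tilde q$,

$$
\frac{(z-d)(z-a)}{(z-c)(z-d_q)}=1+\frac{U(\rho-q)}{z-c}-\frac{U^2q\tilde q}{(z-c)(z-d_q)} .
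$$

Define $E_j\ge0$ by $\sum_{j\ge0}E_jz^{-j}=1/\big((z-c)(z-a)\big)$. As $0\le d_q,d_{\tilde q}\le a$, expansion in powers of $z^{-1}$ yields

$$
w(t)=\kappa\psi(\theta)+\sum_{s\le t}\big(m(s)-q\big)\big(A_{t-s}(s)-B_{t-s}(s)\big),\tag{A.1}
$$

where, with $x,\tilde x$ evaluated at time $s$,

$$
A_0=x+\tilde x,\qquad A_j=U\big[(\rho-q)x+(\rho-\tilde q)\tilde x\big]c^{\,j-1}\quad(j\ge1),\qquad 0\le B_j\le2U^2q\tilde qE_j .
$$

The ratio of $x$ and $\tilde x$, in either order, is at most $1+\gamma$. Thus $\rho(x+\tilde x)\ge\max(x,\tilde x)$, and so $A_j\ge0$. Using $U\le\gamma\le1/2$, we also get

$$
A_0-A_1\ge x_*\big(2-U(2\rho-1)\big)\ge\frac23\Big(2-\frac1{10}\Big)=\frac{19}{15}.
$$

In particular, $A_j$ decreases to $0$.

**Decomposition into levels.** Let $\chi(t)=1$ if $e(t)>\theta$, and $\chi(t)=0$ otherwise. Then $\Delta e=\int\Delta\chi\,d\theta$. Summation by parts gives

$$
\sum_te(t+1)\Delta w(t)=\kappa\big[e\psi(e)\big]_{t_0}^{t_1}-\int\sum_tw(t)\Delta\chi(t)\,d\theta .
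$$

For each $\theta$, insert (A.1) at that same level. Its first term contributes $-\kappa[\Psi(e)]_{t_0}^{t_1}$. Put $\delta_j(s)=|\chi(s+j)-\chi(s)|$. Since $g$ is increasing,

$$
-\big(m(s)-q\big)\Delta\chi(s+j)=|m(s)-q|\,\big(\delta_{j+1}(s)-\delta_j(s)\big).
$$

Consequently,

$$
\sum_te(t+1)\Delta w(t)=\kappa\big[V(e)\big]_{t_0}^{t_1}+\int\sum_s|m(s)-q|\sum_{j\ge0}(A_j-B_j)(\delta_{j+1}-\delta_j)\,d\theta .\tag{A.2}
$$

We estimate the integral in the variable $q$, using $d\theta=T\,dq/(2q\tilde q)$.

**The terms with $A_j$.** Since $\delta_0=0$,

$$
\sum_{j\ge0}A_j(\delta_{j+1}-\delta_j)=\sum_{j\ge1}(A_{j-1}-A_j)\delta_j\ge\frac{19}{15}\,\delta_1 .
$$

Now $\delta_1(s)=1$ for $q$ between $m(s)$ and $m(s+1)$, and $q\tilde q\le1/4$. These terms therefore contribute at least

$$
\frac T2\cdot4\cdot\frac{19}{15}\sum_s\frac{D(s)^2}2=\frac T2\cdot\frac{38}{15}\sum_sD(s)^2 .\tag{A.3}
$$

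**The terms with $B_j$.** The difference $\delta_{j+1}(s)-\delta_j(s)$ vanishes unless $q$ lies between $m(s+j)$ and $m(s+j+1)$. Hence

$$
\int_0^1|m(s)-q|\,|\delta_{j+1}-\delta_j|\,dq\le D(s+j)\Big(\sum_{i=0}^{j-1}D(s+i)+\tfrac12D(s+j)\Big).
$$

By the Cauchy–Schwarz inequality, the sum of the right side over $s$ is at most $(j+\frac12)\sum_sD(s)^2$. So these terms contribute, in absolute value, at most

$$
\frac T2\,U^2\sum_j(2j+1)E_j\sum_sD(s)^2 .\tag{A.4}
$$

Put $\tau_c=1/(1-c)=\tau(1+x_*)/2$. The generating function gives $\sum E_j=\tau\tau_c$ and $\sum jE_j=\tau\tau_c(\tau+\tau_c)$. Since $\Gamma\le1$ means $\gamma\tau\le1+\gamma$,

$$
U^2\sum_j(2j+1)E_j=\frac{\gamma(1+x_*)}2\big[\gamma\tau(3+x_*)+\gamma\big]\le2\gamma(2+\gamma)\le\frac52 .
$$

By (A.3) and (A.4), the integral in (A.2) is at least

$$
\frac T2\Big(\frac{38}{15}-\frac52\Big)\sum_sD(s)^2=\frac T{60}\sum_sD(s)^2 .\qquad∎
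$$
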